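\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{tabularx,booktabs}
\usepackage[margin=0.9in]{geometry}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Corollary]{corollary}
\declaretheorem[name=Proposition]{proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A Finite-Cover Proof of Graph Sufficiency for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short and elementary proof of the asymptotic sufficiency theorem of Shen and Dong: a layer that compares its input with dense anchor points, through a point-separating pairwise function, retains the conditional distribution of the target as its width grows. The proof takes one finite subcover of the set of input pairs. The subcover selects finitely many thresholded neurons, and a predictor that is constant on the regions they cut out is already nearly optimal. No measurable inverse, martingale limit or polynomial approximation is needed, and the compact-support and moment assumptions of the original statement can be dropped. We deduce convergence of conditional means, densities and laws, and extend the result to multiple layers whose widths grow in succession. Two examples show that finite-width injectivity and an unrestricted joint limit over the widths can fail.
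\end{abstract}

\noindent\textbf{Keywords:} asymptotic sufficiency, anchor points, finite subcover, region separation, infinite width

\section{Introduction}

A neural network predicts from the representations that its hidden layers compute. Whatever a layer discards about the target is lost to every later layer, however well those are trained. The statistical name for discarding nothing is sufficiency: a representation $Z$ of the input $X$ is sufficient for predicting $Y$ when $Y$ has the same conditional distribution given $Z$ as given $X$.

Shen and Dong \cite{shendong} study this property by writing a layer as a graph variable
\[
Z_m=[A(X,\alpha_1),\dots,A(X,\alpha_m)],
\]
where $A$ is a pairwise function and the $\alpha_j$ are anchor points. Their asymptotic sufficiency theorem \cite[Theorem 1]{shendong} says that $\PP(Y\mid Z_m)$ tends to $\PP(Y\mid X)$ if the anchors are dense and $A$ separates points and is continuous in the anchor. All their infinite-width sufficiency results rest on this theorem, and it is the subject of this paper. Their finite-width constructions are independent of it and are not treated here.

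It is easy to see that any two inputs are eventually told apart by some neuron. The difficulty is to get from this statement about individual pairs to convergence of conditional distributions. The width needed depends on the pair, and both $A(x,\alpha)$ and $\PP(Y\mid X=x)$ are only measurable in $x$. The argument in \cite{shendong} observes that the layer is invertible in the limit and then asserts the convergence. This step needs a proof, since under the stated assumptions $Z_m$ may take only finitely many values for every $m$. The standard way to supply one is to invert the infinitely wide layer measurably and then return to finite width by martingale convergence.

We avoid both steps by working with pairs of inputs throughout. Two distinct inputs fall on opposite sides of a threshold of some neuron, and two equal inputs have the same conditional probability. These two observations give a countable cover of the set of pairs. After inputs of small total probability are discarded, it is an open cover of a compact set, and any finite subcover gives both the required width and a predictor.

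\paragraph*{Paper Structure} Section~\ref{sec:related} describes other available arguments and the origin of our ingredients. Section~\ref{sec:prelim} fixes the definitions and lists the three textbook facts used in the main proof. Section~\ref{sec:single} treats one layer, Section~\ref{sec:multi} treats several, and Section~\ref{sec:conclusion} compares the approaches. The appendix contains every proof, beginning with that of Theorem~\ref{thm:main}, which depends on no other result in the paper.

\section{Related Work}
\label{sec:related}

\paragraph*{Measurable Inverses and Martingales}
We know of no published completion of the argument in \cite{shendong}, but classical results provide several. By the Lusin--Souslin theorem \cite[Section 15.A]{kechris}, an injective Borel map between standard Borel spaces has a Borel inverse on its image. The full sequence of neurons therefore carries the same information as $X$, and L\'evy's upward theorem \cite[Chapter 14]{williams} gives the limit. Rokhlin's theory of Lebesgue spaces \cite{rokhlin}, or a disintegration of the law of $X$, can replace the first step. Such proofs are brief to write because the theorems they quote do the work.

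\paragraph*{Dense Algebras of Features}
A second route resembles universal approximation. Lusin's theorem makes the neurons and the regression function continuous on a large compact set. The Stone--Weierstrass theorem then approximates the regression function on that set by a polynomial in finitely many neurons, and truncation controls the error elsewhere. General density theorems for algebras of measurable functions appear in Farrell \cite{farrell}; see also \cite[Theorem 7.10]{guella}.

\paragraph*{Almost-Finite Covers and Partition Rules}
Making countably many Borel sets relatively open by deleting a set of small measure is the device behind the textbook proof of Lusin's theorem. Its consequence for covers by measurable rectangles is known in operator theory as the $\varepsilon$-compactness principle of Erdos, Katavolos and Shulman \cite[Lemma 3.4]{eks}; see also \cite[Lemma 4.4]{stt}. That principle is the closest antecedent of our compactness step, which we prove directly. Predicting by a constant on each cell of a partition is classical \cite{dgl}, and it also underlies the notion of region separation in \cite{shendong}.

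\paragraph*{Contribution of This Paper}
The theorem is due to Shen and Dong, and the tools are standard. Our contribution is the choice of cover, with neuron thresholds off the diagonal and level bands of the conditional probability on it. This choice reduces the whole theorem to one finite subcover, so that none of the inversion, convergence or approximation theorems above has to be quoted or reproved.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Asymptotic Sufficiency}

As in \cite{shendong}, random variables are Euclidean-valued and measurable means Borel. We write $F_X$ for the law of $X$ and $\supp(X)$ for its closed support. A sequence is dense in $\supp(X)$ if its closure contains $\supp(X)$. Anchor points are held fixed in all conditional probabilities.

\begin{definition}[Asymptotic Sufficiency]
\label{def:suff}
Measurable functions $Z_1,Z_2,\dots$ of $X$ are asymptotically sufficient with respect to $Y$ if, for every Borel set $B$,
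\[
\lim_{m\to\infty}\big\|\PP(Y\in B\mid Z_m)-\PP(Y\in B\mid X)\big\|_{L^2(F_X)}=0.
\]
\end{definition}

In \cite{shendong} this conclusion is written $\|\PP(Y\mid Z_m)-\PP(Y\mid X)\|_{L^2(F_X)}\to0$, with no distance between distributions specified. Corollary~\ref{cor:modes} covers the readings in terms of conditional means, mass functions, densities and laws.

\subsection{Three Elementary Facts}

\paragraph*{Regularity} For each Borel set $E\subset\RR^p$ and $\delta>0$, there are a closed set $C$ and an open set $U$ with $C\subset E\subset U$ and $F_X(U\setminus C)<\delta$ \cite[Theorem 1.1]{billingsley}.

\paragraph*{Heine--Borel} Every cover of a closed and bounded subset of a Euclidean space by relatively open sets has a finite subcover.

\paragraph*{Least Squares} Let $Z$ be a measurable function of $X$, and let $q(X)=\PP(Y\in B\mid X)$. The tower property gives $\PP(Y\in B\mid Z)=\EE[q(X)\mid Z]$, which is the orthogonal projection of $q(X)$ onto the square-integrable functions of $Z$. Hence every bounded $Z$-measurable variable $G$ satisfies
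\begin{equation}
\label{eq:ls}
\EE\big[(\PP(Y\in B\mid Z)-q(X))^2\big]\le \EE\big[(G-q(X))^2\big].
\end{equation}

\section{Asymptotic Sufficiency for a Single Layer}
\label{sec:single}

This section states the main theorem, derives other forms of its conclusion, and shows which stronger forms are false.

\subsection{Cover-Based Sufficiency}

\begin{restatable}{theorem}{thmMain}
\label{thm:main}
Consider random variables $X\in\RR^p$ and $Y$, anchors $\alpha_1,\alpha_2,\ldots\in\RR^p$ that are dense in $S=\supp(X)$, and a measurable function $A:\RR^p\times\RR^p\to\RR$. Assume:
\begin{itemize}
\item[(i)] whenever $x,x'\in S$ are distinct, $A(x,\alpha)\ne A(x',\alpha)$ for some $\alpha\in S$;
\item[(ii)] $A(x,\cdot)$ is continuous for every $x\in S$.
\end{itemize}
Put $Z_m(x)=[A(x,\alpha_1),\dots,A(x,\alpha_m)]$ and $Z_m=Z_m(X)$. Then:
\begin{itemize}
\item[(a)] the layer becomes injective on $S$, in the sense that distinct $x,x'\in S$ satisfy $Z_m(x)\ne Z_m(x')$ for all large $m$;
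\item[(b)] for every Borel set $B$,
\[
\lim_{m\to\infty}\big\|\PP(Y\in B\mid Z_m)-\PP(Y\in B\mid X)\big\|_{L^2(F_X)}=0.
\]
\end{itemize}
\end{restatable}

This is \cite[Theorem 1]{shendong} with three assumptions removed: compactness of $S$, finite moments of $Y$, and finite second moments of the neurons. Part (a) is injectivity in the sense used in the original proof.

The proof also links the two approaches to sufficiency in \cite{shendong}. It shows that, outside an event of probability at most $2\epsilon$, finitely many neuron thresholds divide the input space into regions on which $\PP(Y\in B\mid X=x)$ varies by at most $\epsilon$. Dense anchors thus produce approximate region separation on their own.

Some property of the input space, here regularity, has to enter any proof, as a classical example shows. Take $V\subset[0,1]$ of inner Lebesgue measure $0$ and outer measure $1$. For Borel sets $B_1,B_2\subset[0,1]$, assign to $(B_1\cap V)\cup(B_2\setminus V)$ the average of their Lebesgue measures. On this probability space the inclusion into $\RR$ is an injective random variable, yet it is independent of the event $V$, which has probability $1/2$.

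\subsection{Conditional Means, Densities and Laws}

Write $\|P-Q\|_1\in[0,2]$ for the total variation norm of the difference of two probability measures. Write $d_{\mathrm{BL}}(P,Q)$ for the supremum of $|\int h\,dP-\int h\,dQ|$ over $1$-Lipschitz functions with $|h|\le1$.

\begin{restatable}{corollary}{corModes}
\label{cor:modes}
In the setting of Theorem~\ref{thm:main}, let $r\in\{1,2\}$.
\begin{itemize}
\item[(a)] If $h$ is measurable and $\EE|h(Y)|^r<\infty$, then $\EE[h(Y)\mid Z_m]\to\EE[h(Y)\mid X]$ in $L^r$.
\item[(b)] Suppose $Y$ has a jointly measurable conditional density $f(y\mid x)$ with respect to a $\sigma$-finite measure $\nu$, as every discrete $Y$ does. Then it has a conditional density $f_m$ given $Z_m$, and
\[
\EE\int|f_m(y\mid Z_m)-f(y\mid X)|^r\,d\nu(y)\to0
\]
provided $\EE\int f(y\mid X)^r\,d\nu(y)<\infty$. This proviso is automatic for $r=1$, and consequently $\|\PP(Y\mid Z_m)-\PP(Y\mid X)\|_1\to0$ in $L^2(F_X)$.
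\item[(c)] For every target $Y$, $d_{\mathrm{BL}}\big(\PP(Y\mid Z_m),\PP(Y\mid X)\big)\to0$ in $L^2(F_X)$.
\end{itemize}
\end{restatable}

The next result shows that the density assumption in Corollary~\ref{cor:modes}(b) cannot be omitted, and that Theorem~\ref{thm:main}(a) cannot be improved to injectivity at some finite width.

\begin{restatable}{proposition}{propDigits}
\label{prop:digits}
Let $X$ be uniform on $[0,1]$ and $Y=X$. There are anchors and a bounded $A$ satisfying the assumptions of Theorem~\ref{thm:main} such that, for every $m$, the variable $Z_m$ takes finitely many values and $\|\PP(Y\mid Z_m)-\PP(Y\mid X)\|_1=2$ almost surely.
\end{restatable}

\subsection{Specific Pairwise Functions and Activations}

Condition (i) holds with $\alpha=x$ or $\alpha=x'$ as soon as
\[
A(x,x)-A(x',x)-A(x,x')+A(x',x')\ne0 .
\]
For $x\ne x'$, this expression equals $\|x-x'\|^2$ for the inner product, $-2\|x-x'\|$ for the distance, and $-2\|x-x'\|^2$ for the squared distance. It is positive for any strictly positive definite kernel. Adding intercepts or applying a strictly increasing activation does not change the $\sigma$-algebra generated by $Z_m$, so the conclusions persist.

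For ReLU, condition (i) has to be checked after the activation. Indeed, if $X$ and the anchors lie in $[0,1]$, then $\max(0,X\alpha_j-1)=0$ for all $j$. The ReLU statement in \cite[Theorem 3]{shendong} therefore needs a restriction on the intercepts.

\section{Asymptotic Sufficiency for Multiple Layers}
\label{sec:multi}

Fix a depth $L$, set $Z^{(0)}=X$, and for $\ell=1,\dots,L$ let
\[
Z^{(\ell)}=\big[A^{(\ell)}(Z^{(\ell-1)},\alpha^{(\ell)}_1),\dots,A^{(\ell)}(Z^{(\ell-1)},\alpha^{(\ell)}_{m^{(\ell)}})\big].
\]
The input space of a layer changes with the earlier widths, so its pairwise function and its anchor sequence may depend on $m^{(1)},\dots,m^{(\ell-1)}$. Also, $Z^{(\ell-1)}$ need not be bounded even when $X$ is, so it is useful that Theorem~\ref{thm:main} does not require compact support.

\begin{restatable}{theorem}{thmMulti}
\label{thm:multi}
Suppose that, for each $\ell$ and each choice of the earlier widths, layer $\ell$ satisfies the assumptions of Theorem~\ref{thm:main} with input $Z^{(\ell-1)}$. Then, for every Borel set $B$,
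\[
\lim_{m^{(1)}\to\infty}\cdots\lim_{m^{(L)}\to\infty}\big\|\PP(Y\in B\mid Z^{(L)})-\PP(Y\in B\mid X)\big\|_{L^2(F_X)}=0.
\]
If the anchor sequences are random and each is dense with probability one, the conclusion holds with probability one.
\end{restatable}

The corresponding statement \cite[Theorem 4]{shendong} uses a joint limit over the widths. The order of limits matters, however, even at initialization.

\begin{restatable}{proposition}{propJoint}
\label{prop:joint}
There is a two-layer network satisfying the assumptions of Theorem~\ref{thm:multi}, with compactly supported $X$, binary $Y$, continuous pairwise functions, and anchors drawn i.i.d.\ from the input law of each layer, such that almost surely
\[
\big\|\PP(Y=1\mid Z^{(2)})-\PP(Y=1\mid X)\big\|_{L^2(F_X)}=\tfrac12
\]
for all sufficiently large $m^{(1)}=m^{(2)}$.
\end{restatable}

\section{Conclusion}
\label{sec:conclusion}

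Asymptotic sufficiency of a graph layer follows from one finite subcover and the least-squares property of conditional expectation. Table~\ref{tab:routes} compares this argument with the classical ways of completing the original proof. Ours never forms the infinitely wide layer and never reconstructs $X$. It gives no rate of convergence, and the assumptions allow none, because a dense sequence may repeat its first anchor for arbitrarily long.

\begin{table}[h]
\small
\centering
\caption{What each route to Theorem~\ref{thm:main}(b) relies on}
\label{tab:routes}
\begin{tabularx}{0.95\textwidth}{l|X|X}
\toprule
\textbf{Route} & \textbf{Measure-theoretic input} & \textbf{Passage to finite width}\\
\midrule
Measurable inverse & Lusin--Souslin theorem, Rokhlin's theory, or disintegration & Martingale convergence\\
\hline
Dense algebra & Lusin's theorem & Stone--Weierstrass theorem and truncation\\
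\hline
Finite cover & Regularity of $F_X$ & One finite subcover\\
\bottomrule
\end{tabularx}
\end{table}

\clearpage
\appendix
\begin{center}
{\large\bf APPENDIX}
\end{center}

\section{Proofs}

\thmMain*
\begin{proof}
(a) For distinct $x,x'\in S$, the continuous function $A(x,\cdot)-A(x',\cdot)$ is nonzero at some point of $S$, hence at some anchor $\alpha_j$. Thus $Z_m(x)\ne Z_m(x')$ for all $m\ge j$.

(b) Fix $\epsilon>0$ and a measurable $q:\RR^p\to[0,1]$ with $q(X)=\PP(Y\in B\mid X)$. A \emph{cut} is a set $\{x:A(x,\alpha_j)<t\}$ with $t$ rational, or the complement of such a set. A \emph{band} is a set $\{x:k\epsilon\le q(x)<(k+1)\epsilon\}$ with $k$ an integer.

List all cuts and bands as $E_1,E_2,\dots$. Choose closed sets $C_n$ and open sets $U_n$ with $C_n\subset E_n\subset U_n$ and $F_X(U_n\setminus C_n)<\epsilon2^{-n}$, and choose a closed ball $D$ with $F_X(D)>1-\epsilon$. The set
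\[
K=(S\cap D)\setminus\bigcup_{n\ge1}(U_n\setminus C_n)
\]
is compact, $\PP(X\notin K)\le2\epsilon$, and each $E_n\cap K=U_n\cap K$ is open in $K$.

By (a), the products $H\times H^c$, with $H$ a cut, cover $K\times K$ off the diagonal. The products $W\times W$, with $W$ a band, cover the diagonal. Each product meets $K\times K$ in a relatively open set, so finitely many of them cover $K\times K$. The cuts in this subcover partition $\RR^p$ into finitely many regions. Two points of $K$ in the same region are separated by none of these cuts, so they lie in a common band.

On each region $R$, let $g$ be constant and equal to the value of $q$ at one point of $R\cap K$, or to $0$ if $R\cap K$ is empty. Then $|g-q|\le\epsilon$ on $K$ and $|g-q|\le1$ everywhere. The selected cuts involve finitely many anchors, so $g(X)$ is $Z_m$-measurable for all large $m$. For those $m$, inequality \eqref{eq:ls} gives
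\[
\EE\big[(\PP(Y\in B\mid Z_m)-q(X))^2\big]\le\EE\big[(g(X)-q(X))^2\big]\le\epsilon^2+2\epsilon.
\]
Since $\epsilon$ was arbitrary, (b) follows.
\end{proof}

\corModes*
\begin{proof}
(a) For simple $h$, use Theorem~\ref{thm:main}(b) and linearity. In general, given $\delta>0$, choose a simple $h'$ with $\|h(Y)-h'(Y)\|_{L^r}\le\delta$. Conditional expectations are contractions on $L^r$, so
\[
\limsup_{m\to\infty}\big\|\EE[h(Y)\mid Z_m]-\EE[h(Y)\mid X]\big\|_{L^r}\le2\delta.
\]

(b) Set $f_m(y\mid z)=\int f(y\mid x)\,\PP(X\in dx\mid Z_m=z)$. By the tower property and Tonelli's theorem, this is a conditional density of $Y$ given $Z_m$. For $\nu$-almost every $y$ we have $f(y\mid X)\in L^r$, and part (a) applied to the target $f(y\mid X)$ gives
\[
e_m(y):=\EE|f_m(y\mid Z_m)-f(y\mid X)|^r\to0.
\]
Moreover $e_m(y)\le2^r\,\EE[f(y\mid X)^r]$, which is $\nu$-integrable. Dominated convergence gives $\int e_m\,d\nu\to0$. For $r=1$ this says that the total variation norm tends to zero in $L^1(F_X)$. Being bounded by $2$, it also tends to zero in $L^2(F_X)$.

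(c) Given $\delta>0$, round $Y$ to a variable $Y'$ on a countable grid with $\|Y-Y'\|\le\delta$. Almost surely,
\[
d_{\mathrm{BL}}\big(\PP(Y\mid Z_m),\PP(Y\mid X)\big)\le2\delta+\|\PP(Y'\mid Z_m)-\PP(Y'\mid X)\|_1 .
\]
Apply (b) to $Y'$ with counting measure, and let $\delta\to0$.
\end{proof}

\propDigits*
\begin{proof}
Let $b_k(x)\in\{0,1\}$ be the $k$th binary digit of $x\in[0,1)$, using the terminating expansion where there is a choice. Put $b_k(1)=1$, and $b_k=0$ outside $[0,1]$. Define
\[
A(x,\alpha)=\sum_{k\ge1}b_k(x)\max(0,3^{-k}-|\alpha|).
\]
The $k$th term is at most $3^{-k}$, so $A$ is bounded, measurable and continuous in $\alpha$. If the digits of $x,x'\in[0,1]$ first differ at position $k$, then
\[
|A(x,0)-A(x',0)|\ge3^{-k}-\sum_{i>k}3^{-i}>0,
\]
which verifies (i).

Let the anchors enumerate the rationals in $(0,1]$. Each $A(\cdot,\alpha_j)$ depends on finitely many digits, so $Z_m$ takes finitely many values. Almost surely, then, $\PP(Y\mid Z_m)$ is uniform on a set of positive Lebesgue measure, whereas $\PP(Y\mid X)$ is a point mass. These two measures are mutually singular.
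\end{proof}

\thmMulti*
\begin{proof}
Fix the first $L-1$ widths. By Theorem~\ref{thm:main} with input $Z^{(L-1)}$, the variable $\PP(Y\in B\mid Z^{(L)})$ tends to $\PP(Y\in B\mid Z^{(L-1)})$ in $L^2$ as $m^{(L)}\to\infty$. The innermost limit therefore replaces $Z^{(L)}$ by $Z^{(L-1)}$ inside the norm. After $L$ such steps we reach $Z^{(0)}=X$, and the norm is zero.

For random anchors, there are countably many choices of a layer and of its earlier widths. With probability one, all the anchor sequences are therefore dense simultaneously, and the argument applies to each such realization.
\end{proof}

\propJoint*
\begin{proof}
Let $X$ be uniform on $[0,1]$ and $Y=\mathbf 1\{X>1/2\}$. Take $A^{(1)}(x,\alpha)=x$, so that $Z^{(1)}=[X,\dots,X]\in\RR^n$ with $n=m^{(1)}$. Writing $z[1]$ for the first coordinate of $z\in\RR^n$, take
\[
A^{(2)}(z,\alpha)=z[1]\,\max(0,n^{-3}-\alpha[1]).
\]
Both functions are continuous. In each layer the point $\alpha=0$ belongs to the support of the input and separates all its points. The i.i.d.\ anchors are almost surely dense, because each rational ball that meets the support has positive probability and so almost surely contains an anchor.

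Now set $m^{(2)}=n$. Then $Z^{(2)}$ is identically zero unless one of its $n$ anchors has first coordinate below $n^{-3}$, an event of probability at most $n^{-2}$. By the Borel--Cantelli lemma, almost surely $Z^{(2)}\equiv0$ for all large $n$. For those $n$ we have $\PP(Y=1\mid Z^{(2)})=1/2$, while $\PP(Y=1\mid X)\in\{0,1\}$.
\end{proof}

\end{document}
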